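# Limits of proper scoring in the mixture cure model: three censoring rates but not four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how predictions from mixture cure models can be compared on censored test data when the censoring law is unknown. Musta and Yuen support their monotone single-index model with a prediction error in which the fitted model imputes the cure status. We show that this criterion is improper, and give an example within their model in which it favors reversing the sign of the index. We then determine how far it can be repaired by scores computed one subject at a time.

Suppose that dropout is exponential, with a rate known to lie in a finite list, and that events may occur at any time before the study ends. With two rates, no nontrivial bounded proper score evaluates the cure probability on its own. With three rates, there is a strictly proper score that is continuous in the predicted survival curve. With four rates, every suitably bounded proper score with this continuity gives all continuous curves the same value. The last result follows from a characterization: under boundedness and one-sided continuity conditions in the hazard, a score that is proper at four rates is a hazard score of the type introduced by Dawid and Musio. Neither differentiability nor locality is assumed.

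## 1. Introduction

When some patients never relapse, a prognosis has two parts: the probability of being susceptible (incidence) and the distribution of the event time among the susceptible (latency). Mixture cure models describe the two separately. Since the incidence is often the part of clinical interest, its usual logistic specification has been relaxed to a single-index model [1] and, by Musta and Yuen [11], to a monotone single-index model. Choosing among such models calls for a way of scoring their predictions on new subjects, many of whom have an unknown cure status.

Musta and Yuen prove that their estimator is consistent, with uniform convergence of the latency survival function. They require the censoring to be conditionally independent but do not model it. They also report that their model predicts the incidence better than its competitors on melanoma data. This second conclusion rests on a cross-entropy in which each model imputes the missing cure statuses from its own fit. The criterion fits their theory well, because it needs no censoring model and depends continuously on the fitted survival curve. For it to justify a ranking, however, it should at least be *proper*: the true distribution should have the smallest expected score.

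Proper scores for censored data are mostly of two kinds. The first kind uses the censoring law, known or estimated, as do the weighted Brier scores in [6, 9] and the recent constructions in [10]. The second kind consists of the censored log-likelihood and the hazard scores of Dawid and Musio [5]. These need no censoring law, but they require a predicted hazard rate, which the step-function estimator in [11] does not provide. It is natural to look for a proper score with the advantages of both kinds.

In this paper we show that the criterion in [11] is not such a score, and that none exists. The obstruction appears under very little uncertainty about the censoring. If the dropout rate is constant and takes one of $J$ known values, the situation is as follows, under the conditions in Sections 2 and 4.

| Number of rates | Incidence can be scored alone | A strictly proper score can be continuous in the survival curve |
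|---|---|---|
| $J=1$ | yes | yes |
| $J=2,3$ | no | yes |
| $J\ge4$ | no | no |

Our main theorem identifies all the scores that remain when $J\ge 4$. They are the hazard scores, with a generator that may depend on time. Thus, under the conditions of the theorem, propriety at four rates, however close together, implies propriety under every dropout density.

Section 2 introduces the model and the conditions on the scores. Section 3 examines the imputed prediction error and discusses related work. The main results are in Section 4, and Section 5 draws their consequences for the melanoma comparison. All proofs are in the Appendix.

## 2. Model description

Time is scaled so that the study ends at $1$. The event time $T$ takes values in $(0,1)\cup\{\infty\}$, where $T=\infty$ means cure. In the model of [11],
$$
\mathbb P(T>t\mid X=x,Z=z)=1-p(x)+p(x)S_u(t\mid z),\qquad p(x)=\varphi_0(\gamma_0^Tx).
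$$
The link $\varphi_0$ is differentiable, non-decreasing and not constant on the support of the index. The latency is $S_u(t\mid z)=\exp\{-\Lambda_0(t)e^{\beta_0^Tz}\}$ before an unknown cure threshold $\tau_0$, and zero from then on.

Propriety is a requirement at each value of the covariates. Since $\varphi_0$ and $\Lambda_0$ are unspecified, the regression structure does not restrict the survival curve at a given covariate value. We therefore fix that value and suppress it, except in Proposition 3.1(ii) and Example 3.2. Scores may depend on it in any way.

We use three classes of distributions.

- $\mathcal S$ consists of all survival curves $S(t)=\mathbb P(T>t)$, $t\in[0,1]$, whose incidence $1-S(1)$ lies in $(0,1)$.
- $\mathcal S_0\subset\mathcal S$ consists of the curves whose latency has a threshold $\tau_0<1$, an atom at $\tau_0$ and a density before it. These satisfy Assumptions (A3) and (A7) of [11]. The threshold varies over the class.
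- $\mathcal H=\bigcup_{M\ge1}\mathcal H_M$, where $\mathcal H_M$ consists of the Borel functions $h:[0,1]\to[1/M,M]$. We view $h$ as the population hazard of the curve $S_h(t)=\exp(-\int_0^th)$.

The censoring time is $C=\min(C',1)$, where the dropout time $C'$ is independent of $T$ and exponential with one of the rates $0\le\lambda_1<\dots<\lambda_J$. Exponential censoring is also used in the simulations in [11]. We write $G_j(t)=e^{-\lambda_jt}$.

The observation is $Y=\min(T,C)$ and $\Delta=\mathbb 1\{T\le C\}$. Subjects with $Y=1$ form the plateau and are known to be cured, so follow-up is sufficient. For functions of $(y,\delta)$, "almost everywhere" (a.e.) means at $(1,0)$ and for Lebesgue almost all $y<1$, with either value of $\delta$.

A *score* assigns to a forecast $R$ a loss $\ell(R;y,\delta)$, Borel in $y$. Its *regret* at rate $\lambda_j$, when the true curve is $S$, is
$$
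\rho_j(R,S)=\mathbb E_{S,j}\big[\ell(R;Y,\Delta)-\ell(S;Y,\Delta)\big].
$$
The score is *proper* on a class at rate $\lambda_j$ if $\rho_j(R,S)\ge0$ for all $R,S$ in that class. It is *strictly proper* if equality forces the curves to coincide. It is *trivial* on a class if any two forecasts in the class receive the same loss a.e. On $\mathcal H$ we write $\ell(h;y,\delta)$ and $\rho_j(h,k)$, with $k$ the true hazard.

We consider the following conditions.

- **(S1)** For each $M$, $\ell(h;y,\delta)$ is bounded over $h\in\mathcal H_M$ and all $(y,\delta)$.
- **(S2)** For each $h\in\mathcal H$ and each $(y,\delta)$, $\ell(h+\epsilon;y,\delta)\to\ell(h;y,\delta)$ as the constant $\epsilon$ decreases to $0$.
- **(S3)** The score is defined on $\mathcal S$, and is bounded when the forecast incidence stays in a compact subset of $(0,1)$. For each $(y,\delta)$, it is continuous in $R$ with respect to uniform convergence.

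Condition (S3) implies (S1) and (S2). It is continuity in the metric in which [11, Corollary 4.8] establishes consistency of the latency. The log-likelihood satisfies (S1) and (S2), but not (S3).

## 3. Evaluation method

For a forecast $R$ with incidence $q=1-R(1)$, the prediction error in [11, Section 6] sums over the test set the score
$$
\ell_{\rm PE}(R;y,\delta)=-w\log q-(1-w)\log(1-q),\qquad w=\delta+(1-\delta)\Big(1-\frac{R(1)}{R(y)}\Big). \tag{1}
$$
Here $w$ is the posterior probability of being uncured, computed from the forecast itself. The formula printed in [11] has the two logarithms interchanged. We take this to be a misprint, since that version is improper even without dropout.

The score (1) satisfies (S3). Write $\operatorname{Ent}(x)=-x\log x-(1-x)\log(1-x)$.

**Proposition 3.1.** *Suppose that the dropout rate is positive.*

*(i) Let $e=\mathbb P(\Delta=1)$ and $\pi=\mathbb P(Y=1)$, and assume that $e<\pi$. The infimum over $\mathcal S$ of the expected score (1) is $\operatorname{Ent}(e)$. A forecast with incidence $q$ exceeds this infimum by at least*
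$$
\tfrac12\{\operatorname{Ent}(\pi)-\operatorname{Ent}(e)\}(q-e)^2,
$$
*and the factor in braces is positive.*

*(ii) In the model of [11] with bounded covariates, keep $\gamma_0,\beta_0,\Lambda_0$ at their true values and use the monotone link given by $\operatorname{logit}\varphi=(1+\epsilon)\operatorname{logit}\varphi_0$. For all small $\epsilon>0$, this forecast has a strictly smaller expected score than the truth.*

In case (i) the criterion rewards treating every censored subject as cured. This can reverse the interpretation of every covariate.

**Example 3.2.** Let $X=Z$ be uniform on the unit ball, $\|\gamma_0\|=1$ and $U=\gamma_0^TX$. Take $\beta_0=-\gamma_0$, $\tau_0=1/2$, $\Lambda_0(t)=t$ and dropout rate $1$. The function
$$
\kappa(u)=\mathbb E[e^{-T}\mid T<\infty,U=u]\in(e^{-1/2},1)
$$
is smooth and strictly decreasing, so $\varphi_0=\kappa^{-1/2}/10$ is a strictly increasing link. Given $U=u$, we have $e(u)=\kappa(u)^{1/2}/10<0.1$ and $\pi(u)\in(0.3,0.4)$.

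By Proposition 3.1(i), the infimum over all forecasts is $\mathbb E\operatorname{Ent}(e(U))$. It is approached within the model by taking index $-\gamma_0$, link $v\mapsto e(-v)$ and baseline $N\Lambda_0$, with $N\to\infty$. Forecasts with the correct index $\gamma_0$ stay bounded away from it, because the strictly decreasing function $e$ has positive $L_2$ distance from the non-decreasing functions.

### 3.1. Comparison with similar problems in the literature

A prediction error of type (1) also appears in [1]. Its preference for extreme forecasts is akin to the bias of classification likelihood in mixture models [3]. Rindt et al. [14] and Zobolas et al. [17] examine the propriety of particular survival scores. Yanagisawa [16] obtains proper scores with weights that depend on the true distribution. Jonkers et al. [10] adapt the Brier, pinball and continuous ranked probability scores by using the censoring law. These works verify or refute propriety for given scores, whereas we ask which scores are possible.

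The closest result is that of Dawid and Musio [5], which we recall with time dependence allowed. A *generator* is a Borel function $\Psi(t,x)$ on $[0,1]\times(0,\infty)$ that is concave in $x$ and bounded on each $[0,1]\times[1/M,M]$. Let $\Psi'$ be its right derivative in $x$. The associated *hazard score* is
$$
\ell_\Psi(h;y,\delta)=\delta\,\Psi'(y,h(y))+\int_0^y\big\{\Psi(t,h(t))-h(t)\Psi'(t,h(t))\big\}\,dt. \tag{2}
$$
Under any independent censoring, with $G(t)=\mathbb P(C\ge t)$, observed events have subdensity $kS_kG$ and $\mathbb P(Y\ge t)=S_k(t)G(t)$. The regret of (2) is therefore
$$
\int_0^1GS_k\,\big\{\Psi(t,h)+\Psi'(t,h)(k-h)-\Psi(t,k)\big\}\,dt\ \ge 0. \tag{3}
$$
The choice $\Psi(t,x)=x-x\log x$ gives the negative log-likelihood.

We are not aware of an earlier converse to (3). Without censoring, proper scores correspond to general concave functionals of the distribution [7, 8, 15]. Characterizations of smaller families, as in [13], assume that the score is local. Here locality is a conclusion.

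## 4. Properties of proper scores

We first explain why the transition occurs between three and four rates. Let $H_j(S)$ be the expected score of the true forecast at rate $\lambda_j$. The data reveal $S(t)$ through the probability $e^{-\lambda_jt}S(t)$ of being at risk and through the dropout density $\lambda_je^{-\lambda_jt}S(t)$. As a result, the derivative of the vector $(H_j)_{j\le J}$ with respect to $S(t)$ lies in the plane
$$
\Pi_t=\operatorname{span}\big\{(e^{-\lambda_jt})_j,\ (\lambda_je^{-\lambda_jt})_j\big\}\subset\mathbb R^J.
$$
By symmetry, the mixed derivative with respect to $S(s)$ and $S(t)$ lies in $\Pi_s\cap\Pi_t$. In $\mathbb R^3$ the two planes share a line, which leaves room to score $S(t)/S(s)$. In $\mathbb R^4$ they share only the origin, so distinct times cannot interact. The main technical difficulty is that these derivatives need not exist.

We begin with the incidence. At a single known rate $\lambda$, the score $(1-e^{\lambda}\mathbb 1\{y=1\}-q)^2$ has its expectation minimized only at the true incidence. A second rate already rules out every score of this kind.

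**Proposition 4.1.** *Let $\ell(q;y,\delta)$ depend on the forecast only through its incidence $q\in(0,1)$, and be bounded in $(y,\delta)$ for each $q$. If it is proper on $\mathcal H$, or on $\mathcal S_0$, at two distinct rates, then it is trivial.*

The proposition also applies to a general score with its latency forecast held fixed. If the true incidence is then an optimal report whatever the true latency, the score ignores the reported incidence. Scoring the two components jointly remains possible for up to three rates.

**Theorem 4.2.** *For any three distinct rates there is a score that satisfies (S3) and is strictly proper on $\mathcal S$ at each of them.*

The score is given explicitly in (7) and accepts step functions as forecasts. Our main result shows that no such construction extends to a fourth rate.

**Theorem 4.3.** *Suppose that $\ell$ satisfies (S1) and is proper on $\mathcal H$ at four distinct rates. Then there are a generator $\Psi$ and a bounded function $\ell_0(y,\delta)$ such that*
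$$
\ell(h;\cdot)=\ell_0+\ell_\Psi(h;\cdot)\quad\text{a.e.} \tag{4}
$$
*for every $h\in\mathcal H$ such that $\Psi(t,\cdot)$ is differentiable at $h(t)$ for almost all $t$.*

*If (S2) also holds, then (4) holds for every $h\in\mathcal H$. In that case $\ell$ is proper on $\mathcal H$ under every independent censoring law that has a density on $(0,1)$ and its remaining mass at $1$.*

**Corollary 4.4.** *Suppose that $\ell$ satisfies (S1) and (S2) and is proper on $\mathcal H$ at four distinct rates. Fix one of them, $\lambda_j$.*

*(i) Unless $\ell$ is trivial on $\mathcal H$, there are a true hazard $k$ and forecasts $h_n$, all in one $\mathcal H_M$, with the following properties. Each $h_n$ has exactly the true incidence, $S_{h_n}\to S_k$ uniformly, and $\liminf_n\rho_j(h_n,k)>0$. For large $n$, these forecasts have a larger expected score than a fixed forecast with the wrong incidence.*

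*(ii) If $\rho_j(h,k)>0$ whenever the incidences of $h$ and $k$ differ, then $\ell$ is strictly proper on $\mathcal H$ at rate $\lambda_j$.*

Thus a score that penalizes every error in the incidence must also penalize every error in the latency. Part (i) leads to the impossibility result for the setting of [11].

**Corollary 4.5.** *Suppose that $\ell$ satisfies (S3) and is proper on $\mathcal S_0$ at four distinct rates. Then $\ell$ is trivial on the continuous curves in $\mathcal S$, whatever their incidences.*

**Remark 4.6.** These results concern exact propriety of scores computed from one subject. They do not exclude approximately proper scores, or criteria such as that of [9], which pool subjects to estimate a censoring model. They also assume that no bound on the cure threshold is known other than the end of the study. On the other hand, the negative results persist for any larger family of censoring laws, including the covariate-dependent laws allowed in [11].

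## 5. Consequences for the real data application

Over ten splits of the melanoma data, [11] reports average prediction errors of $89.64$ for the logistic model and $71.84$ for the monotone single-index model, a reduction of 20%. About a fifth of the subjects are in the plateau.

For a sense of scale, take incidence $0.1$, a uniform latency on $(0,1)$ and dropout rate $\log5$. Then $\pi=0.18$ and $e=0.08/\log5\approx0.050$. The true model has expected score $\operatorname{Ent}(0.1)\approx0.325$. By Proposition 3.1, a forecast that halves the incidence can come arbitrarily close to $\operatorname{Ent}(e)\approx0.198$, a reduction of 39%.

This does not show that the ranking in [11] is wrong. It shows that a gap of the reported size does not establish the ranking. By Corollary 4.5, no other choice of weights or loss satisfying (S3) gives a strictly proper replacement. An exactly proper subject-level comparison, under our conditions, must either use information about the censoring law or score a predicted hazard rate through (2). The second option requires smoothing the estimated baseline hazard as well as the link.

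## Appendix A. Technical lemmas and proofs

**Proof of Proposition 3.1.** (i) Since $\Delta\le w\le\mathbb 1\{Y<1\}$, the mean $\bar w$ of $w$ lies in $[e,1-\pi]$. The expected score is $\operatorname{Ent}(\bar w)+\mathrm{KL}(\bar w,q)$, where $\mathrm{KL}$ is the Bernoulli divergence.

Because $e<\pi<1-e$, the number $c=\operatorname{Ent}(\pi)-\operatorname{Ent}(e)$ lies in $(0,\log2]$. Concavity on $[e,1-\pi]$ and Pinsker's inequality give
$$
\operatorname{Ent}(\bar w)+\mathrm{KL}(\bar w,q)-\operatorname{Ent}(e)\ge c(\bar w-e)+2(\bar w-q)^2\ge\tfrac c2(q-e)^2.
$$
Taking $q=e$ and a latency that concentrates at $0$ makes $w\to\Delta$, so the infimum is $\operatorname{Ent}(e)$.

(ii) With $\eta=\operatorname{logit}q$, the loss is $-w\eta+\log(1+\exp\eta)$. For fixed latency, $\partial w/\partial\eta=w(1-w)$. At the truth, $\mathbb E[w\mid X,Z]=p(X)$, and $\eta$ is bounded. Hence the derivative of the expected score at $\epsilon=0$ is
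$$
\mathbb E\big[\eta\{p(X)-w-\eta w(1-w)\}\big]=-\mathbb E[\eta^2w(1-w)].
$$
This is negative, since $\eta$ is not almost surely zero and $0<w<1$ has positive conditional probability. ∎

For a bounded Borel function $m(y,\delta)$, put $a(t)=m(t,1)$, $b(t)=m(t,0)$ and $c=m(1,0)$. For a Lipschitz function $f$ on $[0,1]$, define
$$
L_j(m,f)=\int_0^1(-af'+\lambda_jbf)\,G_j\,dt+cf(1)G_j(1). \tag{5}
$$
The mean of $m(Y,\Delta)$ under hazard $k$ and rate $\lambda_j$ is $L_j(m,S_k)$. Substitution gives
$$
L_j(m,f/G_j)=-\int_0^1af'\,dt+cf(1)+\lambda_j\int_0^1(b-a)f\,dt, \tag{6}
$$
which is affine in $\lambda_j$.

**Lemma A.1.** *If $L_j(m,f)=0$ for $j=1,2$ and all smooth $f$ with $f(0)=f(1)=0$, then $m=\alpha+\beta\mathbb 1\{y=1\}$ a.e. for constants $\alpha,\beta$. If $m$ has mean zero at both rates for every $k\in\mathcal H$, then $m=0$ a.e.*

*Proof.* By (6), both $\int af'$ and $\int(b-a)f$ vanish for all such $f$. Thus $a$ is a.e. constant and $b=a$ a.e., which proves the first claim.

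For the second, $S_k+uf$ has a hazard in $\mathcal H$ when $|u|$ is small, so the first claim applies. The mean of $m$ is then $\alpha+\beta G_j(1)S_k(1)$. It vanishes for all $k$ only if $\alpha=\beta=0$. ∎

For $h\in\mathcal H$ and $0<t<1$, let $S_h^{[t]}\in\mathcal S_0$ be obtained by moving the mass on $(t,1)$ to the point $t$. This preserves the incidence. As $t\uparrow1$, the laws converge in total variation, and so $S_h^{[t]}\to S_h$ uniformly.

**Proof of Proposition 4.1.** By the preceding approximation, propriety on $\mathcal S_0$ implies propriety on $\mathcal H$. Fix a compact interval $I\subset(0,1)$ and a smooth $f$ vanishing at $0$ and $1$. Write $\iota(t)=t$. There is $u_0>0$ such that, for all $q\in I$, the curves $1-q\iota\pm u_0f$ have hazards in $\mathcal H$ and incidence $q$.

For $q,q'\in I$, let $m=\ell(q;\cdot)-\ell(q';\cdot)$. Propriety gives
$$
L_j(m,1-q\iota\pm u_0f)\le0\le L_j(m,1-q'\iota\mp u_0f),
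$$
and therefore $2u_0|L_j(m,f)|\le(q-q')L_j(m,\iota)$. Divide the interval between $q'$ and $q$ into $N$ equal parts, apply this inequality to each part, and sum. The right sides telescope, so
$$
2u_0|L_j(m,f)|\le N^{-1}(q-q')L_j(m,\iota).
$$
Letting $N\to\infty$ gives $L_j(m,f)=0$.

By Lemma A.1, the mean of $m$ under incidence $p$ is $\alpha+\beta G_j(1)(1-p)$. It is nonpositive at $p=q$ and nonnegative at $p=q'$. So, for each $j$, the function $x\mapsto\alpha+\beta x$ has a zero between $G_j(1)(1-q)$ and $G_j(1)(1-q')$. When $q'$ is close to $q$ these two intervals are disjoint, which forces $\alpha=\beta=0$. Hence $q\mapsto\ell(q;\cdot)$ is locally constant up to null sets, and therefore constant. ∎

**Proof of Theorem 4.2.** Write $\lambda_2=\theta\lambda_1+(1-\theta)\lambda_3$ with $0<\theta<1$. For $r\in(0,1]$, define the positive weights
$$
\omega_1=(1-\theta)(G_2-G_3),\qquad \omega_2=\theta(1-\theta)(G_1-G_3),\qquad \omega_3=\theta(G_1-G_2),
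$$
all evaluated at $r$. Direct calculation gives
$$
\omega_2=\theta\omega_1+(1-\theta)\omega_3,\qquad G_2\omega_2=\theta G_1\omega_1+(1-\theta)G_3\omega_3.
$$
Both triples are thus affine in $\lambda_j$. That is, there are bounded continuous functions $A_0,A_1,B_0,B_1$ with
$$
\omega_j=A_0+\lambda_jA_1,\qquad G_j\omega_j=B_0+\lambda_jB_1,\qquad j=1,2,3.
$$

For $R\in\mathcal S$ and $s<t$, let $Q_R(s,t)=R(t)/R(s)\in(0,1]$. For $i=0,1$, set
$$
V_i(R,u)=\int_u^1B_i(t-u)Q_R(u,t)^2\,dt-2\int_0^uA_i(u-s)Q_R(s,u)\,ds,
$$
and define
$$
\ell(R;y,\delta)=\int_0^yV_0(R,u)\,du+(1-\delta)\mathbb 1\{y<1\}V_1(R,y). \tag{7}
$$
This score is bounded and satisfies (S3).

Under $S\in\mathcal S$ and rate $\lambda_j$, we have $\mathbb P(Y>u)=G_j(u)S(u)$ for $u<1$, and dropouts have subdensity $\lambda_jG_jS$. Using $G_j(s)G_j(t-s)=G_j(t)$, the expected score is
$$
\int_0^1G_jS\,(V_0+\lambda_jV_1)\,du=\iint_{s<t}G_j(t)\omega_j(t-s)\big\{S(s)Q_R^2-2S(t)Q_R\big\}\,ds\,dt.
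$$
Consequently,
$$
\rho_j(R,S)=\iint_{s<t}G_j(t)\omega_j(t-s)S(s)\,(Q_R-Q_S)^2\,ds\,dt\ge0.
$$
Equality implies that $R/S$ is a.e. constant. Both curves are right-continuous, equal to one at $0$ and continuous at $1$, so $R=S$. ∎

For the next two lemmas, assume (S1) and propriety on $\mathcal H$ at four rates. We abbreviate $L_j(\ell(h;\cdot),f)$ to $L_j(h,f)$.

Following [8], we extend the minimal expected score homogeneously. The set $\mathcal C=\{cS_h:c>0,\ h\in\mathcal H\}$ consists of the positive Lipschitz functions with $\operatorname{ess\,sup}S'<0$. It is a convex cone, open in the Lipschitz norm. On $\mathcal C$ define
$$
H_j(S)=\inf_{h\in\mathcal H}L_j(h,S).
$$
This function is concave and positively homogeneous. By propriety, the infimum is attained at the hazard $-S'/S$, simultaneously for all $j$.

Put $\|f\|=\sup|f|+\int|f'|$. By (S1), $|L_j(h,f)|\le c_M\|f\|$ on $\mathcal H_M$, where $c_M$ denotes a constant that may change from line to line. Hence
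$$
|H_j(S)-H_j(\tilde S)|\le c_M\|S-\tilde S\| \tag{8}
$$
whenever both hazards lie in $\mathcal H_M$.

**Lemma A.2.** *Let $t_0\in(0,1)$, and let $f,g$ be Lipschitz, with $f=0$ on $[t_0,1]$ and $g=0$ on $[0,t_0]$. If $S$, $S+f$, $S+g$ and $S+f+g$ belong to $\mathcal C$, then for every $j$,*
$$
H_j(S+f+g)-H_j(S+f)-H_j(S+g)+H_j(S)=0. \tag{9}
$$

*Proof.* **Step 1: reduction to smooth directions.** The parallelogram $\mathcal P$ with these four vertices is compact. It therefore has a convex neighborhood $\mathcal U\subset\mathcal C$, in the Lipschitz norm, on which all hazards lie in one $\mathcal H_M$. The left side of (9) is additive under subdivision of $\mathcal P$, so we may assume that $f$ and $g$ have arbitrarily small Lipschitz norms.

Approximate $f'$ and $g'$ in $L_1$, without increasing their essential suprema in absolute value, by smooth functions compactly supported in $(0,t_0)$ and $(t_0,1)$ respectively. Integrate these from $t_0$. The resulting parallelograms stay in $\mathcal U$. By (8), it suffices to prove (9) for smooth $f,g$ with disjoint supports.

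**Step 2: smoothing.** We average over a product measure, a standard device in infinite dimensions [2]. Let $e_m$, $m\ge0$, be the Chebyshev polynomials on $[0,1]$, so that $|e_m|\le1$ and $|e_m'|\le2m^2$. The Chebyshev coefficients of a smooth function on $[0,1]$ or $[0,1]^2$ decay faster than any power.

Let $\xi_m$ be independent variables with a common smooth density supported in $[-1,1]$, and set
$$
\Xi=\sum_{m\ge0}\sigma_m\xi_me_m,\qquad\sigma_m=\epsilon(m+1)^{-4}.
$$
For small $\epsilon$, we have $R+\Xi\in\mathcal U$ for all $R$ in a neighborhood of $\mathcal P$. For a bounded Borel function $F$ on $\mathcal U$, write $\bar F(R)=\mathbb EF(R+\Xi)$.

Along any finite set of directions $e_m$, the function $\bar F$ is a convolution with a smooth density and so is smooth. The total variation distance between product measures is at most the sum of the distances between their factors. Thus, for smooth $v=\sum v_me_m$,
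$$
|\bar F(R+v)-\bar F(R)|\le c\sup|F|\sum_m|v_m|/\sigma_m.
$$
Let $\partial_m$ denote differentiation along $e_m$. Applying this bound to a single term, and then to the tail of the series for $v$, gives
$$
|\partial_m\bar F|\le c\sup|F|/\sigma_m,\qquad \frac{d}{du}\bar F(R+uv)\Big|_{u=0}=\sum_mv_m\partial_m\bar F(R). \tag{10}
$$

**Step 3: first derivatives.** Let $H_j'(R;v)$ be the one-sided directional derivative of $H_j$. It is Borel in $R$. As a function of $v$, it is superadditive, positively homogeneous and, by (8), Lipschitz for $\|\cdot\|$. Moreover, $H_j'(R;v)\le L_j(h,v)$, where $h$ is the hazard of $R$.

A concave function of one variable is differentiable almost everywhere. By Fubini's theorem, for fixed $R$, each $H_j$ is almost surely differentiable at $R+\Xi$ along every $e_m$. At such a point, with $h$ the hazard of $R+\Xi$, the functions $H_j'(R+\Xi;\cdot)$ and $L_j(h,\cdot)$ agree at all $\pm e_m$. By superadditivity and the preceding inequality they agree on polynomials, and by continuity they agree on smooth functions.

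It follows that $D_j(R,v)=\mathbb EH_j'(R+\Xi;v)$ is linear in smooth $v$. By dominated convergence, it is the derivative of $\bar H_j$ along $v$. Let
$$
\mathcal Z=\Big\{z\in\mathbb R^4:\sum_jz_j=\sum_jz_j\lambda_j=0\Big\}.
$$
Identity (6) now yields
$$
\sum_jz_jD_j(R,v/G_j)=0\qquad\text{for all }z\in\mathcal Z\text{ and smooth }v. \tag{11}
$$

**Step 4: second derivatives.** Fix $R\in\mathcal P$. For a smooth function
$$
\chi(s,t)=\sum_{m,l}\chi_{ml}e_m(s)e_l(t)=\sum_me_m(s)\chi_m(t),
$$
define
$$
K_j(\chi)=\sum_{m,l}\chi_{ml}\,\partial_m\partial_l\bar H_j(R)=\sum_m\partial_mD_j(R,\chi_m).
$$
By (10), $|\partial_mD_j(R,v)|\le c\|v\|/\sigma_m$, so both series converge absolutely and are equal. The first expression shows that $K_j$ is unchanged when the arguments of $\chi$ are exchanged. The second expression and (11) give the first identity below, and this symmetry gives the second:
$$
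\sum_jz_jK_j(e^{\lambda_jt}\chi)=0,\qquad\sum_jz_jK_j(e^{\lambda_js}\chi)=0,\qquad z\in\mathcal Z. \tag{12}
$$

Let $z^1,z^2$ be a basis of $\mathcal Z$. We claim that, for $s\ne t$, the four vectors $(z_j^\nu e^{\lambda_jt})_j$ and $(z_j^\nu e^{\lambda_js})_j$, $\nu=1,2$, form a basis of $\mathbb R^4$. Suppose that $x$ is orthogonal to all of them. Then $x_je^{\lambda_jt}=\alpha+\beta\lambda_j$ and $x_je^{\lambda_js}=\tilde\alpha+\tilde\beta\lambda_j$ for some constants. With $r=t-s$, the function
$$
\lambda\mapsto(\alpha+\beta\lambda)e^{-\lambda r}-\tilde\alpha-\tilde\beta\lambda
$$
has four distinct zeros. By Rolle's theorem, its second derivative $\{r^2(\alpha+\beta\lambda)-2r\beta\}e^{-\lambda r}$ has two. Hence $\alpha=\beta=0$ and $x=0$, which proves the claim.

The function $f(s)g(t)$ vanishes near the diagonal. By Cramer's rule, for each $i$ there are therefore smooth functions $\chi^\nu,\tilde\chi^\nu$ with
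$$
f(s)g(t)\,\mathbb 1\{j=i\}=\sum_{\nu=1}^2z_j^\nu\big\{e^{\lambda_jt}\chi^\nu(s,t)+e^{\lambda_js}\tilde\chi^\nu(s,t)\big\},\qquad j=1,\dots,4.
$$
Apply $K_j$ and sum over $j$. By (12), $K_i(f\otimes g)=0$.

By (10), this says that $D_i(\cdot,g)$ has derivative zero along $f$ at every point of $\mathcal P$. Hence (9) holds for $\bar H_i$. Letting $\epsilon\to0$ and using (8) proves it for $H_i$. ∎

The next lemma turns this additivity into an integral formula. Such representations of local functionals are classical [4]; we give a direct argument for the form needed here. Write $H_j[h]=H_j(S_h)$, and let $h\oplus_tk$ be the hazard equal to $h$ before $t$ and to $k$ from $t$ on. Positive numbers denote constant hazards.

**Lemma A.3.** *For each $j$ there is a generator $\Psi_j$ with the following property. For every $h\in\mathcal H$ there is a continuous function $v_j$ such that $\zeta_j=G_j\,\ell(h;\cdot,1)-v_j$ is a supergradient of $\Psi_j(t,\cdot)$ at $h(t)$ for almost all $t$, and*
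$$
\rho_j(h,k)=\int_0^1S_k\big\{\Psi_j(t,h)+\zeta_j(t)(k-h)-\Psi_j(t,k)\big\}\,dt,\qquad k\in\mathcal H. \tag{13}
$$

*Proof.* Take $h,\tilde h,k,\tilde k\in\mathcal H$, and divide the four curves with hazards $h\oplus_sk$, $h\oplus_s\tilde k$, $\tilde h\oplus_sk$, $\tilde h\oplus_s\tilde k$ by their values at $s$. They then form a parallelogram as in Lemma A.2. By homogeneity,
$$
\frac{H_j[h\oplus_sk]-H_j[h\oplus_s\tilde k]}{S_h(s)}\quad\text{does not depend on }h. \tag{14}
$$
Also, (8) implies
$$
|H_j[h]-H_j[k]|\le c_M\int_0^1|h-k|\,dt,\qquad h,k\in\mathcal H_M. \tag{15}
$$

For rational $x>0$, the function $t\mapsto H_j[x\oplus_t1]$ is therefore Lipschitz. Define, for almost all $t$,
$$
\Psi_j(t,x)=e^{xt}\frac{d}{dt}H_j[x\oplus_t1],
$$
and note that $\Psi_j(t,1)=0$. If $h=x$ on $[s,t)$, then (14), with $k=x\oplus_t1$ and $\tilde k=1$, gives
$$
H_j[h\oplus_t1]-H_j[h\oplus_s1]=S_h(s)e^{xs}\big\{H_j[x\oplus_t1]-H_j[x\oplus_s1]\big\}=\int_s^tS_h(r)\Psi_j(r,x)\,dr.
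$$
Summing over the steps shows that every step function $h$ with rational values satisfies
$$
H_j[h]=H_j[1]+\int_0^1S_h(t)\Psi_j(t,h(t))\,dt. \tag{16}
$$

Apply (15) and (16) to the hazards equal to $x$ and to $x'$ on a short interval and to $1$ elsewhere. Lebesgue differentiation gives $|\Psi_j(t,x)-\Psi_j(t,x')|\le c_M|x-x'|$ for all rational $x,x'\in[1/M,M]$, outside one null set of $t$. Set $\Psi_j=0$ on that set and extend it to all $x>0$ by continuity. It is then Borel and bounded on each $[0,1]\times[1/M,M]$. By (15), formula (16) extends to all $h\in\mathcal H$.

Now fix $h$, let $a,b,c$ be the components of $\ell(h;\cdot)$, and put
$$
r(t,x)=G_j(t)\{a(t)x+\lambda_jb(t)\}-\Psi_j(t,x).
$$
By (5) and (16),
$$
\rho_j(h,k)=\int_0^1S_k\,r(t,k)\,dt+cG_j(1)S_k(1)-H_j[1].
$$
Let $v_j$ be the Lipschitz solution of $v_j'=hv_j-r(t,h)$ with $v_j(1)=cG_j(1)$. Since $S_k(1)v_j(1)=v_j(0)+\int S_k(v_j'-kv_j)$, we obtain
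$$
\rho_j(h,k)=v_j(0)-H_j[1]+\int_0^1S_k\big\{r(t,k)-r(t,h)-(k-h)v_j\big\}\,dt.
$$
Taking $k=h$ shows that the constant vanishes, which proves (13).

Suppose that, for some rational $x$, the expression in braces in (13) with $k=x$ were negative on a set of positive measure. Taking $k=x$ on that set and $k=h$ elsewhere would contradict propriety. Hence $\zeta_j(t)$ is a supergradient for almost all $t$.

Finally, apply this to all rational constant forecasts $h$. For almost all $t$, the continuous function $\Psi_j(t,\cdot)$ has a supergradient at every rational point, and so is concave. We set it to zero for the remaining $t$. ∎

**Proof of Theorem 4.3.** We first show that the four generators agree, up to the factors $G_j$ and affine terms. By Fubini's theorem, there is a countable dense set $\mathcal D\subset(0,\infty)$ such that, for almost all $t$, every $\Psi_j(t,\cdot)$ is differentiable at all points of $\mathcal D$.

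Fix $j$. For every forecast, Lemma A.3 shows that
$$
\zeta_j/G_j-\zeta_1/G_1=v_1/G_1-v_j/G_j
$$
is continuous. With the constant forecast $x\in\mathcal D$, this shows that
$$
\eta_x(t)=\Psi_j'(t,x)/G_j(t)-\Psi_1'(t,x)/G_1(t)
$$
has a continuous version. With the forecast $x\oplus_sx'$, where $x'\in\mathcal D$, it gives a continuous function equal to $\eta_x$ before $s$ and to $\eta_{x'}$ after $s$. Thus $\eta_x(s)=\eta_{x'}(s)$ for all $s\in(0,1)$.

Concave functions whose derivatives agree on a dense set differ by a constant. So, with $\Psi=\Psi_1/G_1$, the difference $\Psi_j-G_j\Psi$ is affine in $x$ for almost all $t$.

Call $h$ *regular* if $\Psi(t,\cdot)$ is differentiable at $h(t)$ for almost all $t$. For regular $h$ the supergradient in (13) is unique. Comparison with (3) shows that $\ell$ and $\ell_\Psi$ then have the same regret, for every $k$ and $j$. The mean of
$$
m_h=\ell(h;\cdot)-\ell_\Psi(h;\cdot)
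$$
therefore does not depend on the regular forecast $h$. Fix a regular $h_0$ and put $\ell_0=m_{h_0}$. Lemma A.1 gives $m_h=\ell_0$ a.e., which is (4).

For arbitrary $h\in\mathcal H$, Fubini's theorem shows that $h+\epsilon$ is regular for almost all $\epsilon>0$. Let $\epsilon\downarrow0$ along a sequence of such values. Since $\Psi'(t,\cdot)$ is right-continuous and $\Psi'$ is locally bounded, $\ell_\Psi(h+\epsilon;\cdot)\to\ell_\Psi(h;\cdot)$ pointwise. Under (S2), identity (4) passes to the limit. The last assertion follows from (3), because the exceptional sets in (4) have probability zero under the stated censoring laws. ∎

**Proof of Corollary 4.4.** By Theorem 4.3, the regret is (3) with $G=G_j$.

(i) If $\Psi(t,\cdot)$ is affine for almost all $t$, then (2) is trivial. Otherwise there are constants $0<x<k$ such that $\Psi(t,\cdot)$ is not affine on $[x,k]$ for a set of $t$ of positive measure. On that set the nonnegative function
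$$
d(t)=\Psi(t,x)+\Psi'(t,x)(k-x)-\Psi(t,k)
$$
is positive.

Let $h_n$ alternate between $x$ and $2k-x$ on $2n$ intervals of equal length. Then $S_{h_n}(1)=S_k(1)$ and $S_{h_n}\to S_k$ uniformly, while
$$
\rho_j(h_n,k)\ge\int_{\{h_n=x\}}G_jS_k\,d(t)\,dt\longrightarrow\frac12\int_0^1G_jS_k\,d(t)\,dt>0.
$$
A constant forecast $k'\ne k$ has the wrong incidence and regret $O(|k'-k|)$. Taking $k'$ close to $k$ proves the claim.

(ii) Suppose that $\Psi(t,\cdot)$ fails to be strictly concave on a set of $t$ of positive measure. Then it is affine on one fixed open interval with rational endpoints, for all $t$ in a set $A$ of positive measure. Let $h$ and $k$ equal two different points of that interval on $A$, and equal $1$ elsewhere. Their incidences differ but the regret is zero, a contradiction.

Thus $\Psi(t,\cdot)$ is strictly concave for almost all $t$, and (3) vanishes only when $h=k$ a.e. ∎

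**Proof of Corollary 4.5.** For $h,k\in\mathcal H$, we have $\rho_j(S_h^{[t]},S_k^{[t]})\ge0$. As $t\uparrow1$, the true laws converge in total variation, and by (S3) the scores converge boundedly and pointwise. Hence $\ell$ is proper on $\mathcal H$ at the four rates.

If $\ell$ were not trivial on $\mathcal H$, Corollary 4.4(i) would give forecasts that converge uniformly to the truth with regret bounded away from zero. This contradicts (S3) and bounded convergence. So $\ell$ is trivial on $\mathcal H$. Every continuous curve in $\mathcal S$ is a uniform limit of curves $S_h$ with $h\in\mathcal H$, and (S3) extends the conclusion to all of them. ∎

## References

1. Amico, M., Van Keilegom, I. and Legrand, C. (2019). The single-index/Cox mixture cure model. *Biometrics* **75**, 452–462.
2. Bogachev, V. I. (2010). *Differentiable Measures and the Malliavin Calculus*. American Mathematical Society.
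3. Bryant, P. and Williamson, J. A. (1978). Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* **65**, 273–281.
4. Buttazzo, G. and Dal Maso, G. (1983). On Nemyckii operators and integral representation of local functionals. *Rend. Mat.* **3**, 491–509.
5. Dawid, A. P. and Musio, M. (2014). Theory and applications of proper scoring rules. *Metron* **72**, 169–183.
6. Gerds, T. A. and Schumacher, M. (2006). Consistent estimation of the expected Brier score in general survival models with right-censored event times. *Biom. J.* **48**, 1029–1040.
7. Gneiting, T. and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* **102**, 359–378.
8. Hendrickson, A. D. and Buehler, R. J. (1971). Proper scores for probability forecasters. *Ann. Math. Statist.* **42**, 1916–1921.
9. Jiang, W., Sun, H. and Peng, Y. (2017). Prediction accuracy for the cure probabilities in mixture cure models. *Stat. Methods Med. Res.* **26**, 2029–2041.
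10. Jonkers, J., Van Wallendael, G., Duchateau, L. and Van Hoecke, S. (2026). Proper scoring rules for right-censored survival data. arXiv:2606.06393.
11. Musta, E. and Yuen, T. P. (2022). Single-index mixture cure model under monotonicity constraints. arXiv:2211.09464.
12. Osband, K. H. (1985). *Providing Incentives for Better Cost Forecasting*. Ph.D. thesis, University of California, Berkeley. (Source of the idea, used in Proposition 4.1 and Lemma A.2, of restricting scores through first-order conditions and the symmetry of second derivatives.)
13. Parry, M., Dawid, A. P. and Lauritzen, S. (2012). Proper local scoring rules. *Ann. Statist.* **40**, 561–592.
14. Rindt, D., Hu, R., Steinsaltz, D. and Sejdinovic, D. (2022). Survival regression with proper scoring rules and monotonic neural networks. *Proceedings of AISTATS*.
15. Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.* **66**, 783–801.
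16. Yanagisawa, H. (2023). Proper scoring rules for survival analysis. *Proceedings of ICML*.
17. Zobolas, J., Sonabend, R., De Bin, R., Piller, J., Kopper, P., Burk, L. and Bender, A. When are scoring rules proper? Bridging theory and practice in survival model evaluation. arXiv:2212.05260.
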